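# Inverse Random Source Problem in an Unknown Planar Medium from Intensity Statistics at One Wavenumber

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the two-dimensional Helmholtz equation with a real, bounded, compactly supported contrast $q$ and a real source $g+\sigma\dot W$, where $\dot W$ is white noise and $\sigma\neq0$. The data are moments of the intensity at individual receivers and at one wavenumber. The receivers fill an arbitrarily small exterior open set or a nowhere analytic arc. Without reference sources, we prove that four moments determine both $q$ and $\sigma$, provided that the noise extends beyond a compact convex set known to contain the contrast, or that $\sigma$ is generic. For centered sources, the mean and the variance suffice under the same proviso. With one reference point source, the variance alone determines $q$ and $\sigma$, and the proviso is not needed. In a known medium, the mean intensity alone determines $\sigma$. By contrast, uniqueness fails for receivers on a circle and any finite set of wavenumbers.

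**keywords**: Stochastic Helmholtz equation; Inverse random source problem; Phase retrieval; Passive imaging

## 1 Introduction

Inverse random source problems ask for the statistics of a source, given statistics of the radiated field [3, 10]. They arise in aeroacoustics, seismology and helioseismology, where the surrounding medium is often unknown as well. In a known medium, the strength of an uncorrelated source is determined at one frequency by the two-point correlations of the field [10, 14], with logarithmic stability [18, 19]. For unknown scatterers, Li, Liu and Ma [17] recover a source and a potential from high-frequency passive and active data. Hohage and Liu [13] recover an obstacle and the strength of a source located outside it from single-frequency correlations. Müller and Hohage [20] recover a three-dimensional potential from correlations on two surfaces, when the exterior sources have a known covariance. All these results use phases.

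For intensity data, Chen, Liu, Sun, Wang and Zheng [7] adapted the reference source technique of [24] to random sources in the homogeneous plane. They observe one-point intensity statistics on a circle at finitely many wavenumbers. With at least twenty reference positions, they recover the pointwise mean and covariance matrix of the field. Whether such data identify the source was left open. Their single-wavenumber estimate for $\sigma$ involves phased statistics in the whole plane, and they note that it does not pass to a measurement curve [7, Remark 3.2].

We settle this identifiability question and extend it to unknown media. Consider

$$
\Delta u+k^2(1+q)u=g+\sigma\dot W\ \text{ in }\mathbb R^2,\qquad \partial_ru-\mathrm iku=o(r^{-1/2}),\quad r=|x|\to\infty. \tag{1.1}
$$

Here $\dot W$ is real white noise. The real functions $q$, $g$ and $\sigma\ge0$ vanish outside a bounded convex domain $\Omega_0$, and $\sigma\ne0$. The receiver set $\Gamma$ is an open set or a nowhere analytic arc outside $\overline\Omega_0$.

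**(IRSP₁)** For one fixed $k>0$, determine $\sigma$ and $q$ from moments of $|u(x)|^2$, $x\in\Gamma$.

The mean $g$ is unknown too, but it cannot be recovered at one wavenumber. Indeed, adding $(\Delta+k^2(1+q))\chi$ to it, with $\chi\in C_c^\infty(\Omega_0)$, does not change the exterior field.

Our contributions are the following.

- **Unknown medium, no reference source** (Theorem 3.2). Four moments of the intensity determine $q$ and $\sigma$, and two suffice for centered sources. We assume that the noise extends beyond the convex hull of the contrasts being compared, or that $\sigma^2$ avoids a meagre set. The first condition holds if $\sigma>0$ in $\Omega_0$ and the contrasts have compact support in $\Omega_0$.
- **Unknown medium, one reference source** (Theorem 3.3). The variance of the intensity in a single experiment determines $q$ and $\sigma$, without either condition.
- **Known medium, no reference source** (Theorem 3.4). The mean intensity determines $\sigma$, without either condition and whatever $g$ is.
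- **Circular arrays** (Proposition 3.5). The data of [7] do not in general determine $\sigma$. By Theorem 3.4, an arbitrarily small smooth deformation of the circle restores uniqueness of $\sigma$.

The proofs rest on two observations. First, since the noise is real, the scattering operator is the unitary factor in the polar decomposition of the far-field pseudo-covariance. Second, an identity between intensities remains true when the two Hankel functions are replaced by arbitrary solutions of Bessel's equation. This reduces the phase ambiguity to a rational factor, which we then remove.

The second observation is modeled on Ramis's density theorem in differential Galois theory [23]. Related results on deterministic planar waves are in [16, 21], and the relation between intensity and coherence for paraxial beams is discussed in [11]. We also need a finite rank theorem of the type considered in [2]. Its proof uses Bukhgeim's solutions [6, 4], phases with several critical points as in [15], and averaging as in [12].

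Section 2 treats phase retrieval and Section 3 proves the uniqueness theorems. Section 4 concludes, and the Appendix contains the finite rank theorem.

## 2 Phase retrieval formulas

After a dilation we take $k=1$. Put $\Omega^e=\mathbb R^2\setminus\overline\Omega_0$ and $\rho=\sigma^2$, and fix a disc $B_R\supset\overline\Omega_0$ centered at the origin.

**Definition 2.1.** A triple of real functions $(q,g,\sigma)$ is *admissible* if $q\in L^\infty$ has compact support in $\Omega_0$, $g\in L^2(\Omega_0)$, $0\le\sigma\in L^4(\Omega_0)$ and $\sigma\neq0$. A *receiver set* $\Gamma\subset\Omega^e$ is a nonempty open set, or a $C^1$ arc with no real-analytic subarc.

If $F$ is real-analytic on a connected open set containing $\Gamma$ and vanishes on $\Gamma$, then $F\equiv0$. To see this for an arc, suppose that $F\not\equiv0$ is real. Some derivative $\partial^\alpha F$ vanishes on $\Gamma$ and has nonzero gradient at a point of $\Gamma$. Near that point $\Gamma$ would be analytic.

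Let $H^\pm=J_0\pm\mathrm iY_0$ and $G(x,y)=-\frac{\mathrm i}4H^+(|x-y|)$, and let $\mathcal G$ be the integral operator with kernel $G$. We use standard facts from scattering theory [8, Chapter 8]. The operator $\Psi=(I+\mathcal Gq)^{-1}$ is bounded on $C(\overline\Omega_0)$. For $x\in\Omega^e$, the Green function of the medium is $G_q(x,\cdot)=\Psi G(x,\cdot)$. As in [3], the mild solution of (1.1) is

$$
u(x)=X(G(x,\cdot)),\qquad X(h)=\int g\,\Psi h\,\mathrm dy+\int\sigma\,\Psi h\,\mathrm dW_y .
$$

Write $e_\theta(y)=e^{\mathrm i\theta\cdot y}$. For $\varphi\in L^2(\mathbb S^1)$ let $v_\varphi=\int\varphi(\theta)e_\theta\,\mathrm d\theta$ and $\psi_\varphi=\Psi v_\varphi$, extended to $\mathbb R^2$ by $\psi_\varphi=v_\varphi-\mathcal Gq\psi_\varphi$. The scattering operator

$$
S\varphi(\theta)=\varphi(\theta)+\frac{\mathrm i}{4\pi}\int e_{-\theta}\,q\,\psi_\varphi\,\mathrm dy
$$

is unitary, and $S-I$ is compact. For smooth $\varphi$,

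$$
\psi_\varphi(r\theta)=\sqrt{2\pi/r}\,\big(e^{\mathrm i(r-\pi/4)}S\varphi(\theta)+e^{-\mathrm i(r-\pi/4)}\varphi(-\theta)\big)+O(r^{-3/2}). \tag{2.1}
$$

Define two bounded bilinear forms on $C(\overline\Omega_0)$ and an operator $\mathcal C\geq0$ on $L^2(\mathbb S^1)$ by

$$
\mathcal B(h,h')=\int\rho\,\Psi h\,\Psi h',\qquad \mathcal V(h,h')=\int\rho\,\Psi h\,\overline{\Psi\overline{h'}},\qquad \langle\mathcal C\varphi,\varphi'\rangle=\int\rho\,\psi_\varphi\overline{\psi_{\varphi'}} .
$$

For $Z\in\mathcal Z:=\operatorname{span}\{H^+,H^-\}$ put $Z_x=Z(|x-\cdot|)$, and abbreviate $J=J_0$. By the Itô isometry,

$$
P(x):=\mathbf E(u-\mathbf Eu)^2=-\tfrac1{16}\mathcal B(H_x^+,H_x^+),\qquad V(x):=\mathbf E|u-\mathbf Eu|^2=\tfrac1{16}\mathcal V(H_x^+,H_x^-). \tag{2.2}
$$

Both functions are real-analytic in $\Omega^e$. We also use

$$
Q(x):=\mathcal B(J_x,J_x)=\frac1{4\pi^2}\iint_{\mathbb S^1\times\mathbb S^1}e^{\mathrm i(\theta+\omega)\cdot x}\,\mathcal B(e_{-\theta},e_{-\omega})\,\mathrm d\theta\,\mathrm d\omega, \tag{2.3}
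$$

which is entire in $x\in\mathbb C^2$. When two admissible triples are compared, all these objects carry an index $j=1,2$.

**Lemma 2.1.**

(i) *$\overline{\psi_\varphi}=\Psi\overline{v_{S\varphi}}$.*

(ii) *$\mathcal B(v_\varphi,\overline{v_{\varphi'}})=\langle S\mathcal C\varphi,\varphi'\rangle$, and $\mathcal C$ is injective.*

(iii) *Every solution of $(\Delta+1+q)\psi=0$ in $B_R$ is a uniform limit on $\overline\Omega_0$ of functions $\psi_\varphi$.*

*Proof.* Since $q$ is real and $G-\overline G=-\frac{\mathrm i}2J_0$, we have

$$
(I+\mathcal Gq)\overline{\psi_\varphi}=\overline{v_\varphi+\tfrac{\mathrm i}2J_0*(q\psi_\varphi)}=\overline{v_{S\varphi}} .
$$

This is (i). It gives $\Psi\overline{v_{\varphi'}}=\overline{\psi_{S^*\varphi'}}$, and hence the identity in (ii).

If $\mathcal C\varphi=0$, then $\psi_\varphi$ vanishes on a set of positive measure. Unique continuation from such sets [9] gives $\psi_\varphi=0$. Hence $v_\varphi=0$ and $\varphi=0$.

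For (iii), the function $h=\psi+\mathcal Gq\psi$ solves $(\Delta+1)h=0$ in $B_R$, and $\psi=\Psi h$. The partial sums of the Fourier–Bessel series of $h$ have the form $v_\varphi$ and converge uniformly on $\overline\Omega_0$. ∎

### 2.1 Recovering the variance and the modulus of the pseudo-variance

**Lemma 2.2.** *The moments $\mathbf E|u(x)|^{2n}$, $1\le n\le4$, determine $V(x)$ and $|P(x)|$. If $g=0$, then $V=\mathbf E|u|^2$ and $|P|^2=\mathbf{Var}|u|^2-V^2$.*

*Proof.* Let $\lambda_1\le\lambda_2$ be the eigenvalues of the covariance matrix of the Gaussian vector $(\operatorname{Re}u(x),\operatorname{Im}u(x))$. Let $\mu_1,\mu_2$ be the components of its mean in an orthonormal eigenbasis. Then $V=\lambda_1+\lambda_2$ and $|P|=\lambda_2-\lambda_1$. The $n$th cumulant of $|u(x)|^2$ is

$$
2^{n-1}(n-1)!\sum_i(\lambda_i^n+n\mu_i^2\lambda_i^{n-1}).
$$

This proves the second assertion.

If $(\tilde\lambda_i,\tilde\mu_i)$ gives the same four moments, then every polynomial $F$ of degree at most four satisfies

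$$
\sum_i\Big([F(\lambda_i)-F(\tilde\lambda_i)]+\mu_i^2F'(\lambda_i)+[-\tilde\mu_i^2F'(\tilde\lambda_i)]\Big)=0 .
$$

Up to exchanging the two vectors, there are two cases.

- If $\tilde\lambda_i\le\lambda_i$ for both $i$, take $F'(t)=(t-\tilde\lambda_1)(t-\tilde\lambda_2)^2$.
- If $\tilde\lambda_1<\lambda_1\le\lambda_2<\tilde\lambda_2$, take $F'(t)=(t-\tilde\lambda_1)(\lambda_2-t)$.

In both cases all terms are nonnegative, and the first bracket is positive unless $\lambda_i=\tilde\lambda_i$. Thus the eigenvalues agree. ∎

### 2.2 Exchanging the Hankel functions

Fix $\theta\in\mathbb S^1$. For $y\in\overline\Omega_0$, the distance $|r\theta-y|$ extends holomorphically to complex $|r|>R$ as

$$
r\,(1-2\theta\cdot y/r+|y|^2/r^2)^{1/2}=r-\theta\cdot y+O(|r|^{-1}).
$$

Thus $r\mapsto H^\pm_{r\theta}\in C(\overline\Omega_0)$ continues to the logarithmic covering of $\{|r|>R\}$. We use two classical properties [1, Chapter 9]. One turn around the origin replaces $H^\pm$ by $H^\pm\mp4J_0$. Moreover, $e^{\mp\mathrm ir}H^\pm_{r\theta}$ is bounded in a half-plane $\operatorname{Re}r\ge R'$.

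For a bounded $n$-linear form $T$ on $C(\overline\Omega_0)$, set

$$
T[Z^1\otimes\dots\otimes Z^n](x)=T(Z_x^1,\dots,Z_x^n),
$$

and extend this linearly to $\mathcal Z^{\otimes n}$. These functions are real-analytic in $\Omega^e$.

**Lemma 2.3.**

(i) *Suppose that a finite sum $\sum_{\nu\in\mathbb Z}e^{\mathrm i\nu r}A_\nu(r)$ vanishes for large real $r$, where the $A_\nu$ are bounded and holomorphic in $\operatorname{Re}r\ge R'$. Then every $A_\nu$ vanishes.*

(ii) *The space $\mathcal R=\{c\in\mathcal Z^{\otimes n}:T[c]\equiv0\text{ in }\Omega^e\}$ is invariant under $M^{\otimes n}$ for every linear map $M:\mathcal Z\to\mathcal Z$.*

*Proof.* (i) Let $\nu$ be the smallest index with $A_\nu\not\equiv0$. The identity continues to the half-plane and gives $A_\nu(R'+\mathrm it)=O(e^{-t})$ as $t\to+\infty$. Then

$$
\int_{\mathbb R}\frac{\log|A_\nu(R'+\mathrm it)|}{1+t^2}\,\mathrm dt=-\infty,
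$$

which is impossible for a nonzero bounded holomorphic function.

(ii) Define $\mathsf h,\mathsf n:\mathcal Z\to\mathcal Z$ by $\mathsf hH^\pm=\pm H^\pm$ and $\mathsf nH^\pm=\mp(H^++H^-)$. Let them act on $\mathcal Z^{\otimes n}$ as derivations.

Write $c\in\mathcal R$ as $\sum c_\nu$ with $\mathsf hc_\nu=\nu c_\nu$. Each $e^{-\mathrm i\nu r}T[c_\nu](r\theta)$ is bounded in a half-plane, so (i) gives $c_\nu\in\mathcal R$. Hence $\mathsf h$ preserves $\mathcal R$.

Continuing $T[c](r\theta)=0$ once around the origin shows that $\mathcal R$ is invariant under $(I+2\mathsf n)^{\otimes n}$. Since $\mathsf n^2=0$ on $\mathcal Z$, this map is unipotent. Its logarithm is a polynomial in it and equals the derivation $2\mathsf n$. Hence $\mathsf n$ preserves $\mathcal R$.

The maps $\mathsf h$, $\mathsf h+\mathsf n$ and $[\mathsf h,\mathsf n]$ span $\mathfrak{sl}(\mathcal Z)$. Thus $\mathcal R$ is invariant under $SL(\mathcal Z)$. Scaling and continuity give the assertion for every $M$. ∎

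For a bounded bilinear form $T$, define its *symmetric kernel* on $\mathbb S^1\times\mathbb S^1$ by

$$
t(\theta,\omega)=\tfrac12\big[T(e_{-\theta},e_{-\omega})+T(e_{-\omega},e_{-\theta})\big].
$$

**Lemma 2.4.** *If $t\not\equiv0$, there are an integer $n\ge0$ and a real-analytic function $c\not\equiv0$ on $\mathbb S^1$ such that*

$$
T(H^+_{r\theta},H^+_{r\theta})=e^{2\mathrm ir}r^{-n-1}\big(c(\theta)+O(|r|^{-1})\big),\qquad -\tfrac\pi2\le\arg r\le\tfrac{3\pi}2,\quad |r|\to\infty. \tag{2.4}
$$

*Consequently, $t\equiv0$ if any one of $T(H_x^+,H_x^+)$, $T(H_x^+,H_x^-)$, $T(J_x,J_x)$ vanishes identically in $\Omega^e$.*

*Proof.* Identify directions with angles. Hankel's expansion is valid in closed subsectors of $-\pi<\arg r<2\pi$. It gives

$$
H^+_{r\theta}\sim\sqrt{2/(\pi r)}\,e^{\mathrm i(r-\pi/4)}\sum_{l\ge0}F_l(\theta)r^{-l}\quad\text{in }C(\overline\Omega_0),\qquad F_0=e_{-\theta}.
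$$

The expansion may be differentiated termwise, and the Helmholtz equation yields

$$
2\mathrm il\,F_l=\big((l-\tfrac12)^2+\partial_\theta^2\big)F_{l-1}.
$$

Therefore $\sum_{a+b=l}T(F_a,F_b)=D_lt|_{\omega=\theta}$, where $D_l$ has constant coefficients and principal part $(\partial_\theta^2+\partial_\omega^2)^l/((2\mathrm i)^ll!)$.

The kernel $t$ is analytic and symmetric, so it vanishes on the diagonal to a finite even order:

$$
t=\tau\big(\tfrac{\theta+\omega}2\big)(\theta-\omega)^{2n}+O(|\theta-\omega|^{2n+2}),\qquad\tau\not\equiv0 .
$$

On the diagonal, $D_lt=0$ for $l<n$, and $D_nt$ is a nonzero multiple of $\tau$. This proves (2.4).

By Lemma 2.3(ii), each of the three vanishing conditions implies the first one. By (2.4), the first one forces $t\equiv0$. ∎

### 2.3 Recovering the phase up to a rational factor

For a polynomial $p$ on $\mathbb C^2$, let $p^\dagger$ be the polynomial with conjugate coefficients.

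**Theorem 2.5.** *If $|P_1|=|P_2|$ in $\Omega^e$, there is a nonzero polynomial $p$, coprime to $p^\dagger$, such that*

$$
p\,Q_1=p^\dagger Q_2 . \tag{2.5}
$$

*Proof.* Apply Lemma 2.3(ii) to the difference of the four-linear forms

$$
\mathcal B_j(h_1,h_2)\,\overline{\mathcal B_j(\overline{h_3},\overline{h_4})},\qquad j=1,2,
$$

and the tensor $H^+\otimes H^+\otimes H^-\otimes H^-$. It follows that $\mathcal B_j(Z_x,Z_x)\overline{\mathcal B_j(Z'_x,Z'_x)}$ is independent of $j$ for all $Z,Z'\in\mathcal Z$.

Taking $Z'=J$ and $Z\in\{J,H^+\}$ gives $|Q_1|=|Q_2|$ and $P_1\overline{Q_1}=P_2\overline{Q_2}$. By Lemmas 2.1(ii) and 2.4, $Q_1\not\equiv0$. Hence

$$
P_1Q_2=P_2Q_1\quad\text{in }\Omega^e. \tag{2.6}
$$

We show that $\phi=Q_2/Q_1$ is rational. Translating coordinates and enlarging $R$, we may assume that $Q_1(0)\ne0$. For each $\theta$, the function $r\mapsto\phi(r\theta)$ is meromorphic on $\mathbb C$. The sector in (2.4) covers a neighborhood of infinity. Thus, for all but finitely many $\theta$, (2.4) and (2.6) show that this function has polynomial growth at infinity. It is therefore rational in $r$.

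Expand $\phi=\sum_l\phi_l$ into homogeneous polynomials near $0$. For the above $\theta$, the Hankel matrix $(\phi_{a+b}(\theta))_{a,b\ge0}$ has finite rank. There is thus an $N$ such that its rank is less than $N$ for infinitely many $\theta$. Every $N\times N$ minor of $(\phi_{a+b}(x))$ is a homogeneous polynomial vanishing on infinitely many lines, and so is zero.

Consequently there are polynomials $A_0,\dots,A_{N-1}$, not all zero, with $\sum_bA_b\phi_{a+b}=0$ for all $a\ge0$. Then

$$
\Big(\sum_bA_b(x)s^{N-1-b}\Big)\phi(sx)
$$

is a polynomial in $(x,s)$. Fixing $s\neq0$ for which the first factor is not identically zero shows that $\phi$ is rational.

Write $\phi=p/p_1$ in lowest terms. Since $|\phi|=1$ almost everywhere on $\mathbb R^2$, we have $pp^\dagger=p_1p_1^\dagger$. Coprimality gives $p_1=cp^\dagger$ with $|c|=1$. Multiplying $p$ by a constant removes $c$. ∎

### 2.4 Removing the rational factor

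**Theorem 2.6.** *Suppose that (2.5) holds, that $V_1=V_2$ in $\Omega^e$, and that*

$$
\operatorname{supp}\sigma_1\not\subset\operatorname{conv}(\operatorname{supp}q_1\cup\operatorname{supp}q_2). \tag{2.7}
$$

*Then $p=p^\dagger$, so that $Q_1=Q_2$.*

*Proof.* After a rotation, both contrasts are supported in $\{y_1\le a\}$, where

$$
a<b:=\max\{y_1:y\in\operatorname{supp}\rho_1\cup\operatorname{supp}\rho_2\}.
$$

Put $c=(a+b)/2$ and $\Pi=\{y_1>c\}$. We write $\hat\mu(\xi)=\langle\mu,e_{-\xi}\rangle$.

We use the following consequence of the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems, applied in the first variable. If $\mu$ is a compactly supported distribution and $\hat\mu(\mathrm i\lambda,s)=O(\lambda^Ne^{c\lambda})$ as $\lambda\to+\infty$, for each real $s$, then $\mu=0$ in $\Pi$.

**Step 1: Complex directions.** For $\xi\in\mathbb C^2$ with $\xi^2:=\xi\cdot\xi\neq0$, put

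$$
\theta_\pm=\tfrac12\xi\pm\xi^\perp\big(1/\xi^2-\tfrac14\big)^{1/2}.
$$

Then $\theta_\pm^2=1$ and $\theta_++\theta_-=\xi$. Let $\beta_j(\xi)$ and $\gamma_j(\xi)$ be the symmetric kernels of $\mathcal B_j$ and $\mathcal V_j$, evaluated at $(\theta_+,\theta_-)$. They are even in the square root, so they are holomorphic on the connected set $\{\xi^2\ne0\}$. Lemma 2.4 and $V_1=V_2$ give $\gamma_1=\gamma_2$ for real $0<|\xi|<2$, and hence everywhere.

Fix $s\in\mathbb R$ and let $|\xi-(\mathrm i\lambda,s)|\le1$. As $\lambda\to\infty$, we have $\operatorname{Im}\theta_\pm=(\lambda/2,0)+O(1)$. Thus $|e_{-\theta_\pm}(y)|\le Ce^{\lambda y_1/2}$ on $\overline\Omega_0$. Since $\Psi_jh-h=-\Psi_j\mathcal G(q_jh)$, the scattered parts of these waves and of their conjugates are $O(e^{\lambda a/2})$. Therefore

$$
|\beta_j(\xi)-\hat\rho_j(\xi)|+|\gamma_j(\xi)-\hat\rho_j(\xi)|\le C_se^{c\lambda}. \tag{2.8}
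$$

It follows that $\rho_1=\rho_2$ in $\Pi$. Since $b>c$, we have $\rho_1\ne0$ in $\Pi$.

**Step 2: The Fourier transform of (2.5).** Let $\kappa(\xi)=\xi^2(4-\xi^2)$. The map $(\theta,\omega)\mapsto\theta+\omega$ covers $0<|\xi|<2$ twice, with Jacobian $\frac12\sqrt\kappa$. By (2.3), $\hat Q_j=4\kappa^{-1/2}\beta_j$ there.

With $d=\deg p$, the operator

$$
L_p=\kappa^{d+1/2}\,p(\mathrm i\partial_\xi)\,\kappa^{-1/2}
$$

has polynomial coefficients that do not depend on the branch. Equation (2.5) and analytic continuation give $L_p\beta_1=L_{p^\dagger}\beta_2$ on $\{\xi^2\neq0\}$.

Define a compactly supported distribution $\mu$ by $\hat\mu=L_p\hat\rho_1-L_{p^\dagger}\hat\rho_2$. By (2.8) and Cauchy's estimates, $\hat\mu(\mathrm i\lambda,s)=O(\lambda^Ne^{c\lambda})$. Hence $\mu=0$ in $\Pi$.

**Step 3: Analytic regularity.** Let $E_\alpha$ be a Fourier multiplier with a smooth symbol that equals

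$$
|\kappa|^\alpha=|\xi|^{4\alpha}(1-4|\xi|^{-2})^\alpha\quad\text{for }|\xi|\ge3 .
$$

It is an elliptic analytic pseudodifferential operator. Thus a compactly supported distribution and its image under $E_\alpha$ are real-analytic on the same open sets [5], [22, Chapter V].

The functions $w_j=E_{-1/2}\rho_j$ belong to $H^2(\mathbb R^2)$ and so are continuous. The distribution

$$
pw_1-p^\dagger w_2-(-1)^dE_{-d-1/2}\mu
$$

has compactly supported Fourier transform, so it is entire. By Steps 1 and 2, both $w_1-w_2$ and $E_{-d-1/2}\mu$ are analytic in $\Pi$. Therefore $(p-p^\dagger)w_1$ is analytic in $\Pi$.

Suppose that the real polynomial $\mathrm i(p-p^\dagger)$ is nonzero. Outside a finite set $F$, each of its real zeros lies on exactly one real irreducible factor $p_0$, and $\nabla p_0\ne0$ there. Near such a point, $p_0^mw_1$ is analytic for some $m$. Using $p_0$ as a local coordinate, the boundedness of $w_1$ shows that this analytic function is divisible by $p_0^m$.

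Thus $w_1$, and hence $\rho_1$, is analytic in the connected set $\Pi\setminus F$. Since $\rho_1$ has compact support, it vanishes in $\Pi$. This contradicts Step 1. ∎

Next we allow the noise to be enclosed by the contrast. For fixed $q$, write $Q_\rho$ for (2.3). Let $\mathcal E(q)$ be the set of $\rho$ in the cone $L^2_+(\Omega_0)$ of nonnegative functions for which $Q_\rho$ vanishes on some algebraic curve in $\mathbb C^2$.

**Theorem 2.7.** *The set $\mathcal E(q)$ is meagre in $L^2_+(\Omega_0)$. If $\rho_1\notin\mathcal E(q_1)$, then the polynomial $p$ of Theorem 2.5 is constant.*

*Proof.* If $p$ is nonconstant, it has only finitely many zeros on the curve $p^\dagger=0$. By (2.5), $Q_1$ vanishes on that curve. This proves the second assertion.

We claim that the functionals $\rho\mapsto Q_\rho(x_l)$ are linearly independent for distinct $x_1,\dots,x_N\in\mathbb C^2$. A linear relation means that

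$$
\sum_lc_l\psi_{\varphi_l}^2=0\ \text{ in }\Omega_0,\qquad\varphi_l(\theta)=e^{-\mathrm i\theta\cdot x_l}.
$$

The convex hull of $\operatorname{supp}q$ is a compact subset of $\Omega_0$, so the relation continues analytically to $\Omega^e$. By (2.1), its coefficient of $e^{-2\mathrm ir}/r$ gives $\sum_lc_le^{2\mathrm i\theta\cdot x_l}=0$ on $\mathbb S^1$. In the variable $\theta_1+\mathrm i\theta_2$, the exponents are rational functions with nonconstant differences. Such exponentials are linearly independent, so all $c_l=0$.

Let $p_0$ be irreducible of degree at most $d$. Let $N$ exceed the real dimension of the space of polynomials of degree at most $d$. Choose $N$ distinct zeros of $p_0$ where $\nabla p_0\neq0$. On a compact neighborhood $U$ of $p_0$ in this space, they extend to smooth maps $x_l(p)$ with $p(x_l(p))=0$. By the claim, after shrinking $U$ there are $\eta_1,\dots,\eta_N\in L^2_+$ such that the matrix $A(p)=(Q_{\eta_m}(x_l(p)))_{l,m}$ is invertible on $U$.

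The set

$$
\mathcal E_U=\{\rho\in L^2_+:\text{ for some }p\in U,\ Q_\rho(x_l(p))=0\text{ for all }l\}
$$

is closed. For fixed $\rho$, the vectors $s\in[0,\infty)^N$ with $\rho+\sum s_m\eta_m\in\mathcal E_U$ lie in the image of the smooth map

$$
p\mapsto-\operatorname{Re}\big[A(p)^{-1}(Q_\rho(x_l(p)))_l\big].
$$

This image has measure zero in $\mathbb R^N$, by the choice of $N$. Hence $\mathcal E_U$ is nowhere dense. Countably many such $U$ cover all irreducible polynomials, and the corresponding sets $\mathcal E_U$ cover $\mathcal E(q)$. ∎

## 3 Stochastic inverse problem

In Sections 3.1 and 3.2, $(q_j,g_j,\sigma_j)$, $j=1,2$, are admissible triples and $\Gamma$ is a receiver set. The fields $u_j$ solve (1.1) at one arbitrary fixed wavenumber.

### 3.1 Unknown medium

**Lemma 3.1.** *If $P_2=cP_1$ or $Q_2=cQ_1$ in $\Omega^e$, with a constant $|c|=1$, then $q_1=q_2$ and $\sigma_1=\sigma_2$.*

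*Proof.* The forms $\mathcal B_j$ are symmetric, so Lemma 2.4 gives $\mathcal B_2=c\mathcal B_1$ on plane waves. By Lemma 2.1(ii),

$$
S_2\mathcal C_2=c\,S_1\mathcal C_1 .
$$

Multiplying each side on the left by its adjoint gives $\mathcal C_1^2=\mathcal C_2^2$, and hence $\mathcal C_1=\mathcal C_2$. This operator is self-adjoint and injective, so it has dense range. Thus $S_2=cS_1$. Since both $S_j-I$ are compact, $c=1$.

By Rellich's lemma, $\psi_{1,\varphi}=\psi_{2,\varphi}$ in $\Omega^e$. Green's formula then gives

$$
\int(q_1-q_2)\psi_{1,\varphi}\psi_{2,\varphi'}=0\quad\text{for all }\varphi,\varphi'.
$$

Lemmas 2.1(iii) and A.1 yield $q_1=q_2$; this step is the known theorem of [6, 4]. The same two lemmas, applied to $\mathcal C_1=\mathcal C_2$, yield $\rho_1=\rho_2$. ∎

**Theorem 3.2.** *Suppose that*

$$
\mathbf E|u_1(x)|^{2n}=\mathbf E|u_2(x)|^{2n},\qquad x\in\Gamma,\quad n=1,2,3,4,
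$$

*and that at least one of the following holds:*

(a) *$\operatorname{supp}\sigma_1\not\subset\operatorname{conv}(\operatorname{supp}q_1\cup\operatorname{supp}q_2)$;*

(b) *$\sigma_1^2$ does not belong to the meagre set $\mathcal E(q_1)$.*

*Then $q_1=q_2$ and $\sigma_1=\sigma_2$. If $g_1=g_2=0$, the four moments can be replaced by $\mathbf E|u_j|^2$ and $\mathbf{Var}|u_j|^2$.*

*Proof.* By Lemma 2.2, $V_1=V_2$ and $|P_1|^2=|P_2|^2$ on $\Gamma$. These identities extend to $\Omega^e$ by analyticity. Theorem 2.5 gives (2.5). Theorem 2.6 in case (a), or Theorem 2.7 in case (b), gives $Q_2=cQ_1$ with $|c|=1$. Now apply Lemma 3.1. ∎

*Remark 3.1.* Condition (b) places no restriction on the second triple. Neither does (a) when $\operatorname{supp}\sigma_1$ meets $\partial\Omega_0$. In particular, (IRSP₁) has at most one solution among admissible triples with $\sigma>0$ almost everywhere in $\Omega_0$.

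One reference source removes both conditions. Its field depends on the unknown medium and is not assumed to be known.

**Theorem 3.3.** *Fix $z\in\Omega^e\setminus\Gamma$ and let $U_j=u_j+G_{q_j}(\cdot,z)$. If $\mathbf{Var}|U_1|^2=\mathbf{Var}|U_2|^2$ on $\Gamma$, then $q_1=q_2$ and $\sigma_1=\sigma_2$.*

*Proof.* The variances are analytic in $\Omega^e\setminus\{z\}$, so they agree there. Near $z$, write $U_j=\ell+\tilde U_j$ with

$$
\ell(x)=\frac1{2\pi}J_0(|x-z|)\log|x-z| .
$$

Then $\tilde U_j-u_j$ is deterministic and analytic near $z$, and

$$
\mathbf{Var}|U_j|^2=4\ell^2\,\mathbf{Var}(\operatorname{Re}u_j)+4\ell\,\mathbf{Cov}(\operatorname{Re}\tilde U_j,|\tilde U_j|^2)+\mathbf{Var}|\tilde U_j|^2 .
$$

The three statistics on the right are analytic near $z$. The powers of $\log|x-z|$ are linearly independent over analytic germs at $z$, as one sees by restricting to rays. Hence $\mathbf{Var}(\operatorname{Re}u_1)=\mathbf{Var}(\operatorname{Re}u_2)$ near $z$, and so in $\Omega^e$.

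Now $4\mathbf{Var}(\operatorname{Re}u_j)=P_j+2V_j+\overline{P_j}$. By (2.2), on each ray these three terms have the form in Lemma 2.3(i), with $\nu=2,0,-2$. Therefore $P_1=P_2$, and Lemma 3.1 applies. ∎

### 3.2 Known medium

**Theorem 3.4.** *Suppose that $q_1=q_2$ and $\mathbf E|u_1|^2=\mathbf E|u_2|^2$ on $\Gamma$. Then $\sigma_1=\sigma_2$. If the medium is homogeneous, then also $\mathbf Eu_1=\pm\mathbf Eu_2$ in $\Omega^e$, with a constant sign.*

*Proof.* Let

$$
T(h,h')=\sum_{j=1}^2(-1)^j\,\mathbf E\big[X_j(h)\overline{X_j(\overline{h'})}\big].
$$

The hypothesis gives $T(H_x^+,H_x^-)=0$ in $\Omega^e$. By Lemma 2.4, $T$ is antisymmetric on plane waves and on their superpositions.

Define $\mathcal M$ by $\langle\mathcal M\varphi,\varphi'\rangle=T(v_\varphi,\overline{v_{\varphi'}})$. Since the sources are real, Lemma 2.1(i) gives $X_j(\overline{v_\varphi})=\overline{X_j(v_{S^*\varphi})}$. Hence

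$$
T(\overline{v_{\varphi'}},v_\varphi)=\langle\mathcal MS^*\varphi,S^*\varphi'\rangle .
$$

Antisymmetry therefore reads

$$
\mathcal MS=-S\mathcal M. \tag{3.1}
$$

The operator $S$ has an orthonormal basis of eigenvectors. Only finitely many of them have eigenvalues with nonpositive real part. By (3.1), $\mathcal M$ maps all the others into the span of these finitely many. Thus $\mathcal M$ has finite rank.

The contribution of $g_1,g_2$ to $\mathcal M$ has rank at most two, and the remainder is $\mathcal C_2-\mathcal C_1$. Hence $\mathcal C_2-\mathcal C_1$ has finite rank. Lemmas 2.1(iii) and A.1 give $\rho_1=\rho_2$.

If $q=0$, then $S=I$, and (3.1) gives $\mathcal M=0$. The functionals $v_\varphi\mapsto\int g_jv_\varphi$ therefore agree up to a unimodular constant. Both are real on the real waves $v_\varphi$, which span all the others. So the constant can be taken to be $\pm1$. Lemma 2.1(iii), applied to $G(x,\cdot)$ with $|x|>R$, and analyticity finish the proof. ∎

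### 3.3 Receivers on a circle

Some condition on the receiver set is necessary, even when several wavenumbers and reference sources are available.

**Proposition 3.5.** *Let $q=0$, let $\mathbb K$ be a finite set of wavenumbers, and let $\sigma$ have a positive lower bound on a disc centered at the origin. There is an infinite-dimensional family of strengths $\tilde\sigma$ for which $g+\tilde\sigma\dot W$ and $g+\sigma\dot W$ produce the same law of $u(x,k)$, for every $x\in\partial B_R$ and $k\in\mathbb K$.*

*Proof.* The law depends on $\sigma$ only through the integrals of $\sigma^2$ against $J_0^2$, $J_0Y_0$ and $Y_0^2$, evaluated at $k|x-y|$. For a bounded radial function $\eta$ supported in the disc, these integrals are independent of $x\in\partial B_R$. Their vanishing imposes at most $3|\mathbb K|$ linear conditions on $\eta$. Take $\tilde\sigma^2=\sigma^2+\eta$, where $\eta$ is real, satisfies these conditions and is uniformly small. ∎

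All the statistics used in [7], including those with reference sources, are functions of this law. They are therefore the same for $\sigma$ and $\tilde\sigma$.

## 4 Conclusion

For real white-noise sources in the plane, one-point intensity statistics at one wavenumber determine the source strength in every known admissible medium. It suffices to observe them on a small open set or a nowhere analytic arc. They also determine an unknown medium under condition (a) or (b) of Theorem 3.2, or when one reference source is present.

We do not know whether Theorem 3.2 holds without (a) and (b). The proofs use analytic continuation and give no stability estimate. They also use the reality of both the noise and the contrast. Lemma 2.4 and the logarithmic branch used in Lemma 2.3 have no direct counterparts in three dimensions.

## Appendix A

**Lemma A.1.** *Let $n_1,n_2\in L^\infty(B_R)$, and let $0\ne\eta\in L^2$ have compact support in $B_R$. Then the bilinear form $\int\eta\,\psi_1\psi_2$, on solutions $\psi_j\in H^1(B_R)$ of $(\Delta+n_j)\psi_j=0$, has infinite rank.*

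*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Fix $N$ and distinct density points $y_1,\dots,y_N$ of $\{\eta\ne0\}$. Let $\Phi$ be a polynomial with $\Phi'=\prod_l(z-y_l)$, and set

$$
\Phi_\zeta=\Phi-\zeta z,\qquad e=\exp(2\mathrm i\lambda\operatorname{Re}\Phi_\zeta),\qquad\lambda\ge2 .
$$

For $\zeta$ in a small disc $D$ about $0$, the critical points $y_l(\zeta)$ of $\Phi_\zeta$ are nondegenerate, lie in $B_R$, and depend biholomorphically on $\zeta$.

**Step 1: Averaged estimates.** Let $\|\cdot\|_*$ be the norm dual to $H^1(B_R)$. It is bounded by a constant times the $H^{-1}(\mathbb R^2)$ norm of the extension by zero. Varying $\zeta$ translates the Fourier transform of $eF$ by $2\lambda\bar\zeta$. Moreover,

$$
\int_D(1+|\xi-2\lambda\bar\zeta|^2)^{-1}\,\mathrm d\zeta\le C\lambda^{-2}\log\lambda
$$

uniformly in $\xi$. Plancherel's theorem therefore gives, for $F\in L^2(B_R)$,

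$$
\int_D\|eF\|_*^2\,\mathrm d\zeta\le C\lambda^{-2}\log\lambda\,\|F\|_{L^2}^2. \tag{A.1}
$$

We also have

$$
\frac\lambda\pi\int eF-\sum_l\frac{(eF)(y_l(\zeta))}{|\Phi''(y_l(\zeta))|}\longrightarrow0\quad\text{in }L^2(D)\text{ as }\lambda\to\infty. \tag{A.2}
$$

For $F\in C_c^\infty(B_R)$, this is stationary phase. It extends to $L^2$ by density, because both terms define uniformly bounded operators from $L^2(B_R)$ to $L^2(D)$. For the first term, this bound is again Plancherel's theorem.

**Step 2: Special solutions.** Let $\partial^{-1}$ and $\bar\partial^{-1}$ be the Cauchy transforms on $B_R$. They map $L^2$ to $H^1$, and by duality $\|\partial^{-1}F\|_{L^2}\le C\|F\|_*$. Put

$$
\mathcal Kv=-\tfrac14\bar\partial^{-1}\big(\bar e\,\partial^{-1}(en_1v)\big),\qquad\text{so that}\qquad\|\mathcal Kv\|_{H^1}\le C\|en_1v\|_* .
$$

The products $n_1vv'$, with $v,v'$ in the unit ball of $H^1$, form a precompact subset of $L^1$. By stationary phase and density, $\int eF\to0$ uniformly for $F$ in such a set and $\zeta\in D$. Hence $\|\mathcal K\|_{H^1\to H^1}\to0$ uniformly in $\zeta$.

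For large $\lambda$ and $0\le a<N$, solve $s_a=\mathcal K(z^a+s_a)$. Then

$$
\psi_{1,a}=e^{\mathrm i\lambda\Phi_\zeta}(z^a+s_a)
$$

satisfies $\Delta\psi_{1,a}=4e^{-\mathrm i\lambda\overline{\Phi_\zeta}}\partial(e\,\bar\partial s_a)=-n_1\psi_{1,a}$, and $\|s_a\|_{H^1}\le C\|en_1z^a\|_*$.

Interchanging $\partial$ and $\bar\partial$ gives solutions $\psi_{2,b}=e^{\mathrm i\lambda\overline{\Phi_\zeta}}(\bar z^b+s'_b)$ of the second equation, with $\|s'_b\|_{H^1}\le C\|en_2\bar z^b\|_*$.

**Step 3: The determinant.** The difference between $\int\eta\,\psi_{1,a}\psi_{2,b}$ and $\int e\eta z^a\bar z^b$ is at most

$$
\|e\eta\bar z^b\|_*\|s_a\|_{H^1}+\|e\eta z^a\|_*\|s_b'\|_{H^1}+C\|\eta\|_{L^2}\|s_a\|_{H^1}\|s_b'\|_{H^1}.
$$

By (A.1), this is $O(\lambda^{-2}\log\lambda)$ in $L^1(D)$. Combine this with (A.2) and pass to a sequence $\lambda\to\infty$. For almost every $\zeta$,

$$
\frac\lambda\pi\int\eta\,\psi_{1,a}\psi_{2,b}=\sum_l\frac{(e\eta)(y_l(\zeta))}{|\Phi''(y_l(\zeta))|}\,y_l(\zeta)^a\,\overline{y_l(\zeta)}^{\,b}+o(1),\qquad0\le a,b<N .
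$$

The matrix given by the sum is bounded in $\lambda$. Its determinant has modulus

$$
\prod_{l<m}|y_l(\zeta)-y_m(\zeta)|^2\,\prod_l\frac{|\eta(y_l(\zeta))|}{|\Phi''(y_l(\zeta))|},
$$

which does not depend on $\lambda$. Since the $y_l$ are density points, it is nonzero on a set of $\zeta$ of positive measure. The form therefore has rank at least $N$, and $N$ was arbitrary. ∎
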